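# The Oracle Complexity of Functional Bilevel Optimization with Two-Point Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the guarantees of functional bilevel optimization extend when the inner loss evaluates the prediction function at two points, as the Bellman residual does without a lagged network. Let $\kappa$ be the inner condition number and $\Lambda$ the bi-Lipschitz constant of the map linking the two points, and set $\beta=2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big/\log\Lambda$. For $\beta>1$, finding an $\epsilon$-stationary point takes $\epsilon^{-\max\{3,\,\beta/(\beta-1)\}+o(1)}$ evaluations of the model. It takes $\epsilon^{-\beta/(\beta-1)+o(1)}$ queries when inner solutions, adjoints and total gradients are supplied exactly. For $\beta\le1$, no polynomial bound is possible. The main lower bound holds for model-based reinforcement learning with known affine dynamics and uniformly smooth rewards.

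## 1 Introduction

Functional bilevel optimization (Petrulionyte, Mairal and Arbel, 2024) poses the inner problem of a bilevel program over a function space, where strong convexity is a mild requirement. When the inner and adjoint problems are solved accurately, their algorithm *FuncID* finds an $\epsilon$-stationary point, meaning $\|\nabla\mathcal F(\omega)\|\le\epsilon$, in $O(\epsilon^{-4})$ iterations (their Theorem 3.1).

That guarantee concerns point-wise losses, and it takes the smoothness constant of the total objective $\mathcal F$ as given. Their reinforcement learning application is point-wise only because the next state is passed to a lagged copy of the network. Without the lag, the loss evaluates the prediction function at a second point that moves with the outer variable. We therefore study

$$
\begin{aligned}
\min_{\omega\in\mathbb R^d}\ \mathcal F(\omega)&:=L_{out}(\omega,h^\star_\omega),\qquad h^\star_\omega=\arg\min_{h\in L_2(\mathbb R^m)}L_{in}(\omega,h),\\
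L_{in}(\omega,h)&=\int \ell_{in}\big(\omega,x,h(x),h(s_\omega x)\big)\,dx,\\
L_{out}(\omega,h)&=\int \ell_{out}\big(\omega,x,h(x),h(tx)\big)\,\rho(x)\,dx .
\end{aligned}\tag{2P}
$$

In reinforcement learning, $s_\omega$ is the learned dynamics, $t$ the true dynamics and $\rho$ the density of states. For an inner condition number $\kappa>1$ and a bi-Lipschitz constant $\Lambda>1$ of $s_\omega$, define

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \beta=\frac{2\log(1/q)}{\log\Lambda}.$$

We prove the following worst-case query complexities, up to arbitrarily small changes of the exponents.

| Regime | Model evaluations | Exact solutions and total derivatives |
|---|---|---|
| $\beta\ge 3/2$ | $\epsilon^{-3}$ | $\epsilon^{-\beta/(\beta-1)}$ |
| $1<\beta<3/2$ | $\epsilon^{-\beta/(\beta-1)}$ | $\epsilon^{-\beta/(\beta-1)}$ |
| $\beta\le1$ | superpolynomial | superpolynomial |

Thus the condition number enters the *exponent* of the complexity. The rate $\epsilon^{-4}$ can be improved when $\beta>4/3$. When $\beta<4/3$, no algorithm attains it, however well the inner and adjoint problems are solved. Section 2 states the lower bounds, Section 3 gives matching methods, and Section 4 applies both to reinforcement learning.

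**Related work on bilevel complexity and unstable dynamics.** The functional framework has been developed for kernels, debiased gradients and non-stationary data (El Khoury et al., 2025, 2026; Bohne et al., 2026), with point-wise losses. Recent lower bounds for finite-dimensional bilevel problems reach $\kappa^8\epsilon^{-6}$ for stochastic first-order oracles (Gu et al., 2026; see also Pan and Yang, 2026). There $\kappa$ is only a prefactor, and exact total gradients would restore the rate $\epsilon^{-2}$.

Wang et al. (2023) show that unstable dynamics can make the return from a fixed state merely Hölder continuous. Parmas et al. (2018) and Metz et al. (2021) observe that averaging smooths such objectives while gradient variances explode. These works give no query lower bounds.

Our lower bounds use the zero-chain and random-hiding arguments of Carmon et al. (2020). Nested hard instances also appear in Ou et al. (2027), for a single function in fixed dimension. The ingredients of the upper bounds are credited in Section 3.

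## 2 A Theoretical Framework for Two-Point Losses

### 2.1 Assumptions and oracles

Given a sequence $M=(M_j)_{j\ge0}$, let $\mathcal P(\kappa,\Lambda,M)$ be the class of problems (2P) that satisfy the following assumptions.

- **(A)** The Hessian of $v\mapsto\ell_{in}(\omega,x,v)$ on $\mathbb R^2$ lies between $I$ and $\kappa I$. For each $\omega$, we have $\ell_{in}(\omega,\cdot,0)\in L_1$ and $\partial_v\ell_{in}(\omega,\cdot,0)\in L_2$.
- **(B)** The maps $s_\omega$ and $t$ are volume-preserving diffeomorphisms, and $s_\omega^{\pm1}$ are $\Lambda$-Lipschitz.
- **(C)** All data are jointly smooth. Partial derivatives of order $j\ge1$ of the coordinates of $s_\omega^{\pm1}(x)$ and $t^{\pm1}(x)$ are bounded by $M_j$. Those of order $j\ge0$ of both losses are bounded by $M_j(1+\|v\|^2)$. Each partial derivative $\partial\rho$ of order $j$ of the probability density $\rho$ satisfies $\int_{\rho>0}(\partial\rho)^2/\rho\le M_j$.

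By (A) and (B), $L_{in}(\omega,\cdot)$ is strongly convex with condition number at most $\kappa$. Point-wise losses correspond to $s_\omega=t=\mathrm{id}$.

Algorithms know $\rho$, may be randomized, and choose queries $(\omega,x)$ adaptively. They must return an $\epsilon$-stationary point with probability at least $2/3$. We consider two oracles.

- A **model query** returns $s_\omega^{\pm1}(x)$, $t(x)$ and the functions $\ell_{in}(\omega,x,\cdot)$ and $\ell_{out}(\omega,x,\cdot)$, with all their partial derivatives.
- An **exact query** also returns $h^\star_\omega(x)$, the adjoint value $a^\star_\omega(x)$, and $\mathcal F(\omega)$ with all its existing derivatives. Here $a^\star_\omega=-(\partial_h^2L_{in})^{-1}\partial_hL_{out}$, evaluated at $h^\star_\omega$.

### 2.2 Lower bounds

**Theorem 2.1 (Lower bound with exact solutions).** *For all $\kappa,\Lambda>1$ there is a sequence $M$ with the following property. For every $\eta>0$ and all sufficiently small $\epsilon$, any algorithm for $\mathcal P(\kappa,\Lambda,M)$ needs at least*

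1. *$\epsilon^{-\beta/(\beta-1)+\eta}$ exact queries if $\beta>1$, in dimension $m+d=O(\log^3(1/\epsilon))$;*
2. *$\epsilon^{-1/\eta}$ exact queries if $\beta=1$, in dimension $O(\log^3(1/\epsilon))$;*
3. *$\exp(c\,\epsilon^{-1/4})$ exact queries if $\beta<1$, in dimension $O(\epsilon^{-3/4})$, where $c=c(\kappa,\Lambda)>0$.*

*The hard instances are Bellman problems with known affine dynamics. Their total objectives are smooth and have stationary points.*

The proof is in Appendices A and B.1. The dynamics contract the state for $k$ steps, add $\omega$, and expand for $k$ steps. A reward collected at that time sees $\omega$ at resolution $\delta=\Lambda^{-k}$, but it is discounted by $\delta^\beta$.

A rescaled chain of Carmon et al. cannot be used as this reward, because it has fine resolution and amplitude of order one. We need a hard function that splits into components of resolution $\delta$ and amplitude $\delta^\beta$, and that remains hard when each component can be queried separately. We build one from the traversal of a tree.

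**Theorem 2.2 (Lower bound from sampling).** *There is a sequence $M$ such that, for all $\kappa,\Lambda>1$, all $\eta>0$ and all sufficiently small $\epsilon$, any algorithm for $\mathcal P(\kappa,\Lambda,M)$ needs at least $\epsilon^{-3+\eta}$ model queries. This holds with point-wise losses in dimension $O(\log^2(1/\epsilon))$.*

Arjevani et al. (2023) obtain the exponent $3$ under mean-squared smoothness. Their instances do not have the uniform derivative bounds in (C), so Appendix B.2 gives a separate proof from the same tree.

## 3 Methods that Attain the Lower Bounds

In this section and Appendix C, $C$ denotes quantities bounded by a polynomial in $m+d$. The polynomial depends only on $\kappa,\Lambda,M$ and on the exponents and derivative orders involved.

### 3.1 From the total objective to separate scales

**Proposition 3.1 (Scale decomposition).** *Let $0<b<\beta$ and $\delta_k=\Lambda^{-k/2}$. For every problem in $\mathcal P(\kappa,\Lambda,M)$, we can write $\mathcal F=\sum_{k\ge0}\mathcal F_k$ with each $\mathcal F_k$ smooth. For every $p\ge0$ and every $\omega$, $O(k+1)$ model queries yield an unbiased estimate $\widehat D$ of $\nabla^p\mathcal F_k(\omega)$ with*

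$$\big(\mathbb E\|\widehat D\|^2\big)^{1/2}\le C\delta_k^{\,b-p}.\tag{1}$$

The proof, in Appendix C, solves the inner problem on finite pieces of orbits. It uses exponential decay of sensitivity (Demko et al., 1984; Shin et al., 2022) and multi-index differences (Haji-Ali et al., 2016). Each difference is differentiated with the *middle* of its piece of orbit held fixed, which halves the number of steps over which perturbations grow. Regrowing a trajectory from an interior point is familiar from transition path sampling (Dellago et al., 1998).

### 3.2 Total gradient estimation

We apply recursive variance reduction (Fang et al., 2018), in the Hessian form of Arjevani et al. (2020), with a different refresh period at each scale.

> **Algorithm 1.** Input: $1<b<\min\{\beta,3/2\}$ and a step length $\alpha\in(0,1]$.
>
> Set $\omega_0=0$, $N=\lceil\alpha^{-b}\rceil$ and $n_k=\lceil\delta_k/\alpha\rceil$. For $j=0,\dots,N-1$:
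>
> 1. For each $k$ with $\delta_k\ge\alpha$, update $\hat g_k$ using fresh samples.
>    - If $n_k$ divides $j$, set $\hat g_k$ to the mean of $n_k$ estimates of $\nabla\mathcal F_k(\omega_j)$.
>    - Otherwise add $\widehat H(\omega_j-\omega_{j-1})$ to $\hat g_k$, where $\widehat H$ estimates $\nabla^2\mathcal F_k$ at a uniform point of $[\omega_{j-1},\omega_j]$.
> 2. Set $\hat g=\sum_k\hat g_k$ and $\omega_{j+1}=\omega_j-\alpha\hat g/\|\hat g\|$, with $0/0=0$.
>
> Return a uniformly chosen point among $\omega_0,\dots,\omega_{N-1}$.

### 3.3 Convergence guarantees

**Theorem 3.2 (Matching upper bounds).** *Let $\beta>1$, $\eta>0$ and $0<\epsilon\le1$. On $\mathcal P(\kappa,\Lambda,M)$, an $\epsilon$-stationary point can be found with $C\epsilon^{-\beta/(\beta-1)-\eta}$ exact queries. For suitable $b$ and $\alpha$, Algorithm 1 finds one with $C\epsilon^{-\max\{3,\,\beta/(\beta-1)\}-\eta}$ model queries.*

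The proof is in Appendix C.3. For $\beta>1$ the hard instances have polylogarithmic dimension, so the factor $C$ does not affect the exponents.

## 4 Application to Model-Based Reinforcement Learning

Take the problem in Section 4.2 of Petrulionyte et al., with one action, deterministic transitions and no lag. With discount $\gamma$, learned reward $r_\omega$ and true reward $r$, it becomes

$$L_{in}=\frac1{(1-\gamma)^2}\int(h-r_\omega-\gamma\,h\circ s_\omega)^2dx,\qquad L_{out}=\frac12\int(h-r-\gamma\,h\circ t)^2\rho\,dx.\tag{2}$$

Volume preservation gives $\int(h\circ s_\omega)^2=\int h^2$, so the inner objective is generated by the loss

$$\ell_{in}=\frac{(v_1-r_\omega(x)-\gamma v_2)^2+\frac{1-\gamma^2}{2}(v_2^2-v_1^2)}{(1-\gamma)^2}.$$

Its Hessian has eigenvalues $1$ and $\kappa=(1+\gamma)^2/(1-\gamma)^2$. Hence (A) holds whenever $r_\omega\in L_2$, and $q=\gamma$.

The instances of Theorem 2.1 have the form (2). Therefore, for $\gamma^{-4/3}\le\Lambda<\gamma^{-2}$, the optimal exponent for Bellman problems in our class is

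$$\frac{\log\gamma^{-2}}{\log(\gamma^{-2}/\Lambda)}$$

under either oracle. For the discount $\gamma=0.99$ used by Petrulionyte et al., a worst-case rate of $\epsilon^{-4}$ is impossible at $\Lambda=1.016$. No polynomial rate is possible at $\Lambda=1.021$.

## 5 Discussion and concluding remarks

For two-point losses, strong convexity in function space and smooth data do not make a bilevel problem tractable. Polynomial query complexity holds exactly when $q^2\Lambda<1$. This is consistent with the theorem of Petrulionyte et al., which assumes point-wise losses and a given smoothness constant for $\mathcal F$.

Our upper bounds require one deterministic, volume-preserving model map, so they do not cover several actions or noisy transitions. The inner integral is taken against Lebesgue measure. We do not know whether the same exponents hold when the inner and outer measures coincide, or when the dimension is fixed.

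## A A Multiscale Hard Function

### A.1 A chain indexed by a tree

Fix three smooth functions on $\mathbb R$:

- $\phi$ is odd, with $0\le\phi'\le1$, $\phi(z)=0$ for $|z|\le\frac18$, and $\phi'(z)=1$ for $|z|\ge\frac14$.
- $\chi_0$ takes values in $[0,1]$, equals $1$ for $|z|\le\frac14$, and vanishes for $|z|\ge\frac38$.
- $\chi_1$ takes values in $[0,1]$, vanishes for $|z|\le\frac12$, and equals $1$ for $|z|\ge\frac58$.

Set $\theta=1/(2\max_i\|\chi_i'\|_\infty)\le\frac1{16}$. For integers $B\ge2$ and $n\ge1$, set $w=\theta/(B+1)$.

The *nodes* are the words $u$ over $\{1,\dots,B\}$ of depth $1\le|u|\le n$. They form a tree below a root $\emptyset$. List them in post-order as $u_1,\dots,u_T$, with children before parents and siblings from left to right. Then $B^n\le T\le2B^n$, and $u_T$ is the last child of the root.

Each node has a *status* $z_u\in[-1,1]$ and a *hint* $y_u\in[-1,1]$, and we put $y_\emptyset=0$. Call $u$ *finished* if $|z_u|\ge\frac58$. Define the gates

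$$o_{uj}=\chi_0(z_{uj})\prod_{i<j}\chi_1(z_{ui}),\qquad f_u=\prod_j\chi_1(z_{uj}).$$

Starting from the leaves, where sums and products over children are empty, define

$$g_u=\frac1{B+1}\sum_j\phi(z_{uj})+w\sum_jo_{uj}\,g_{uj}+w f_u y_u .$$

The gates $o_{u1},\dots,o_{uB},f_u$ have disjoint closed supports. By induction, $|g_u|\le1$.

Let $O_u$ be the product of $o_{u'}$ over the nonempty prefixes $u'$ of $u$, including $u$. The functions $O_u$ of a given depth have disjoint supports. So do the functions $O_uf_u$ over all depths. Unrolling the recursion gives

$$g:=g_\emptyset=\sum_{l=1}^{n+1}w^{l-1}G_l,\qquad G_l=\sum_{|u|=l-1}O_u\Big(\frac1{B+1}\sum_j\phi(z_{uj})+wf_uy_u\Big).\tag{3}$$

We have $|G_l|\le1$, and $G_l$ involves only nodes of depth at most $l$.

**Lemma A.1.**

*(a) If $u_T$ is unfinished, there is an unfinished node $u$, of some depth $l$, such that $\partial_{z_u}g$ and $\partial_{y_u}g$ are nonnegative and one of them is at least $w^{l+1}$. Both derivatives vanish for all nodes of depth $l$ with a different parent.*

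*(b) Suppose $|z_{u_i}|\le\frac18$ for all $i\ge\tau$. Then no $G_l$ changes under the $\tau$-truncation, which sets $z_{u_i}=0$ for $i\ge\tau$ and $y_{u_i}=0$ for $i>\tau$. This holds for arbitrary real hints.*

*Proof.* (a) We descend from the root, maintaining a vertex $p$ with $O_p=1$ and an unfinished child. Let $u$ be the first unfinished child of $p$, and let $l=|u|$. The variables $z_u,y_u$ enter $g$ only through $g_p$, whose coefficient is $w^{l-1}O_p$. The corresponding coefficient is zero for every other parent of that depth, which proves the last claim. Also, $\partial_{y_u}g=w^{l+1}O_uf_u\ge0$.

Suppose $|z_u|\ge\frac14$. At most one gate of $p$ is locally nonzero. Its derivative in $z_u$ has modulus at most $1/(2\theta)$, and it multiplies a number in $[-1,1]$ that does not depend on $z_u$. Hence

$$\partial_{z_u}g_p\ge\frac1{B+1}-\frac w{2\theta}=\frac1{2(B+1)}\ge w,$$

and we stop.

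Suppose $|z_u|<\frac14$. Then $O_u=1$ and the gates are locally constant in $z_u$, so $\partial_{z_u}g\ge0$. If $u$ has no unfinished child, then $f_u=1$ and $\partial_{y_u}g=w^{l+1}$, and we stop. Otherwise we continue with $p=u$.

(b) For $i\ge2$, the product $O_{u_i}f_{u_i}$ contains the factor $\chi_1(z_{u_{i-1}})$. Indeed, if $u_i$ has children, then $u_{i-1}$ is its last child and the factor occurs in $f_{u_i}$. Otherwise $u_i=pj1\cdots1$ for some $j\ge2$, its predecessor is $p(j-1)$, and the factor occurs in $o_{pj}$. So the hints with $i>\tau$ have coefficient zero. Finally, $\phi,\chi_0,\chi_1$ are constant on $[-\frac18,\frac18]$. ∎

### A.2 Hiding the tree in low dimension

Fix an even smooth density $\varphi$ supported in $\{\frac12\le|z|\le1\}$, with $\int_{\varphi>0}(\varphi^{(j)})^2/\varphi<\infty$ for all $j$. Two rescaled copies of $\exp(-1/(1-z^2))$ will do. The density $\varphi^{\otimes m}$ satisfies (C) with constants independent of $m$.

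For odd $D$, define the smoothed median

$$\overline{\mathrm{med}}(\mathbf c)=\mathbb E\,\mathrm{med}(\mathbf c+U/16),\qquad U\sim\varphi^{\otimes D}.$$

It is smooth, $1$-Lipschitz in the sup norm, and within $\frac1{16}$ of the median. By monotonicity and symmetry, it maps $[-1,1]^D$ into $[-1,1]$.

Let $d=nBD$, and divide $\xi\in\mathbb R^d$ into *registers* $\xi_{l,j}\in\mathbb R^D$, for $l\le n$ and $j\le B$. A node $u$ of depth $l$ with last letter $j$ reads the register $\xi_u:=\xi_{l,j}$. Distinct nodes that share a register therefore have the same depth and different parents.

Give each node an independent *key* $P_u$, uniform on $[0,2\pi]^D$. For weights $\lambda_l\in(0,1]$, set

$$\mathbf c_u=\cos(\xi_u-P_u),\qquad z_u=\overline{\mathrm{med}}(\mathbf c_u),\qquad y_u=\frac{\lambda_{|u|}}D\sum_{i=1}^D\mathbf c_{u,i},$$

with the cosine taken coordinatewise. Now $g$ and $G_l$ are functions of $\xi$. Say that $\xi$ *hits* $u$ if $|z_u(\xi)|\ge\frac1{10}$.

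**Lemma A.2.** *There are absolute constants $A_j\ge1$ and $c_0>0$ such that:*

*(a) Every partial derivative of order $j$ of every $G_l$ is bounded by $A_j$.*

*(b) If $\xi$ does not hit $u_T$, then some coordinate $\iota$, in a register of some depth $l$, satisfies $|\partial_\iota g(\xi)|\ge\lambda_lw^{l+1}/(2D)$.*

*(c) A point independent of $P_u$ hits $u$ with probability at most $2e^{-c_0D}$.*

*Proof.* (a) The smoothed median is a convolution with a product kernel. Each partial derivative of order $j$ of this kernel has $L_1$ norm bounded in terms of $j$ alone, and the median is bounded by $2$ on the relevant cube. So the partial derivatives of $z_u$ have absolute bounds, as do those of $y_u$.

Locally, only one node $u$ contributes to $G_l$ in (3). Its contribution is a combination, of total weight at most one, of products of factors bounded by one. Each register occurs in at most two factors of each product. Leibniz's rule gives the claim.

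(b) Take $u$ from Lemma A.1(a). The derivative $\partial_i\overline{\mathrm{med}}(\mathbf c_u)$ is the probability that coordinate $i$ is the median of $\mathbf c_u+U/16$. It is at least $1/D$ for some $i$. For this $i$, we have $|\mathbf c_{u,i}|\le|z_u|+\frac3{16}\le\frac{13}{16}$, so the corresponding sine has modulus at least $\frac12$. The other nodes that read this register contribute nothing. Therefore

$$|\partial_{\xi_{u,i}}g|\ge\frac1{2D}\big(\partial_{z_u}g+\lambda_l\,\partial_{y_u}g\big)\ge\frac{\lambda_lw^{l+1}}{2D}.$$

(c) A hit forces $|\mathrm{med}(\mathbf c_u)|\ge\frac3{80}$. Then at least half of the $D$ independent cosines are at least $\frac3{80}$, or at least half are at most $-\frac3{80}$. For a single cosine, each of these events has a fixed probability below $\frac12$. Apply Hoeffding's inequality. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2.1

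**Parameters.** Let $\gamma=q$. Fix a large integer $k_0$, and set

$$K=\Lambda^{k_0},\qquad B=\lceil K^\beta\rceil,\qquad\lambda_l=1.$$

Then $\gamma^{2k_0}=K^{-\beta}$ and $\theta/3\le wK^\beta\le\theta$. Take the smallest odd $D$ with $2T^2e^{-c_0D}\le\frac13$. For fixed $k_0$, we have $D=O(n)$ and $d=O(n^2)$.

Set $\sigma=w^2/(8A_2dD)<\frac1{50}$. Let $S$ be the diagonal matrix that multiplies the registers of depth $l$ by $\sigma K^l$.

**Dynamics.** Put $\bar k=(n+1)k_0$. A state consists of a clock $x_{\rm c}\in\mathbb R$ and blocks $x_{-\bar k},\dots,x_{\bar k}\in\mathbb R^d$, so $m=O(n^3)$. The map $s_\omega$ adds $3$ to the clock and updates the blocks by

$$x'_i=\begin{cases}x_{\bar k}&i=-\bar k,\\ \Lambda^{-1}x_{i-1}&-\bar k<i<0,\\ \Lambda^{-1}x_{-1}+\omega&i=0,\\ \Lambda x_{i-1}&0<i\le\bar k.\end{cases}$$

Its linear part is a weighted permutation with equally many weights $\Lambda$ and $\Lambda^{-1}$, so it satisfies (B). For $1\le k\le\bar k$,

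$$(s_\omega^{2k}x)_k=x_{-k}+\Lambda^k\omega.\tag{4}$$

Let $t$ add $6\bar k+3$ to the clock, and take $\rho=\varphi^{\otimes m}$.

**Rewards.** Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-\frac32,\frac32)$. Use problem (2) with $r=-2$ and

$$r_\omega(x)=\psi\Big(\frac{\|x\|^2}{R^2(1+\|\omega\|^2)}\Big)\sum_{l=1}^{n+1}\psi(x_{\rm c}-6lk_0)\,(wK^\beta)^l\,G_l\big(K^{-l}Sx_{lk_0}\big).$$

Choose $R\ge1$ so large that, for every $\omega$, the first factor equals one during the first $2\bar k$ steps from $[-1,1]^m$. This factor makes $r_\omega$ square integrable. Its partial derivatives are bounded independently of $m,d,R$, because those of its argument are bounded on its support.

The clock windows are disjoint, and $wK^\beta\le1$. On the registers that $G_l$ reads, the entries of $K^{-l}S$ are at most $\sigma$. By Lemma A.2(a), all partial derivatives of the reward have absolute bounds. The problem thus belongs to $\mathcal P(\kappa,\Lambda,M)$, with $M$ depending only on $\kappa$ and $\Lambda$.

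**The total gradient.** The inner residual vanishes at $h^\star_\omega=\sum_{k\ge0}\gamma^kr_\omega\circ s_\omega^k$. A trajectory from $x\in[-1,1]^m$ meets window $l$ exactly at time $2lk_0$. By (4),

$$h^\star_\omega(x)=\sum_{l=1}^{n+1}w^l\,G_l\big(S\omega+K^{-l}Sx_{-lk_0}\big),\qquad h^\star_\omega(tx)=0.\tag{5}$$

Hence $\mathcal F(\omega)=\frac12\mathbb E_\rho(2+h^\star_\omega)^2$, with $|h^\star_\omega|\le1$ on the support of $\rho$. This function is smooth and periodic, so it has stationary points.

Suppose that $S\omega$ does not hit $u_T$, and take $\iota$ and $l$ from Lemma A.2(b). Only the terms of (5) with index at least $l$ depend on $\omega_\iota$. In each term, the relevant coordinates are shifted by at most $\sigma$. Comparing with (3),

$$\Big|\frac{\partial_{\omega_\iota}h^\star_\omega(x)}{\sigma K^l}-w\,\partial_\iota g(S\omega)\Big|\le2w^lA_2d\sigma=\frac{w^{l+2}}{4D}.$$

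This is at most half of $|w\,\partial_\iota g(S\omega)|$, so $\partial_{\omega_\iota}h^\star_\omega$ has constant sign on $[-1,1]^m$. Since $2+h^\star_\omega\ge1$ there,

$$\|\nabla\mathcal F(\omega)\|\ge\frac{\sigma w^2(wK)^l}{4D}\ge\epsilon_n:=c\,n^{-4}\min\{1,wK\}^n,\tag{6}$$

where $c>0$ does not depend on $n$.

**From queries to probes.** Reveal everything except the keys. A *probe* at $\xi$ returns all the functions $G_l$ on the cube $\xi+[-\frac1{50},\frac1{50}]^d$. An exact query can be answered with $3n+5$ probes:

- The reward and its derivatives require one probe.
- By (5), one probe at $S\omega$ determines $\mathcal F$ near $\omega$.
- An orbit meets each clock window at most once, so a value of $h^\star_\omega$ requires $n+1$ probes.
- The adjoint requires at most two further values of $h^\star_\omega$.

For the last item, note that $U_\omega h=h\circ s_\omega$ is unitary. The inner Hessian is a known multiple of $(I-\gamma U_\omega)^*(I-\gamma U_\omega)$, so its inverse is a known multiple of $\sum_{k\in\mathbb Z}\gamma^{|k|}U_\omega^k$. Moreover,

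$$\partial_hL_{out}=\rho\,(2+h^\star_\omega)-\gamma\,[\rho\,(2+h^\star_\omega)]\circ t^{-1}.$$

Because of the clock, each of these two terms is nonzero at no more than one point of an orbit.

**One node per probe.** Consider an algorithm that makes at most $T$ probes, counting the image under $S$ of its output as the last one. Run a simulation in which probe $\tau$ is answered with the $\tau$-truncated functions. If the answers are inconsistent, the algorithm may continue arbitrarily.

In the simulation, the location of probe $\tau$ depends only on the random seed and the keys of $u_1,\dots,u_{\tau-1}$. By Lemma A.2(c) and the choice of $D$, with probability at least $\frac23$ no probe $\tau$ hits a node $u_i$ with $i\ge\tau$.

On this event, those statuses have modulus at most $\frac1{10}+\frac1{50}<\frac18$ throughout the probed cube. By Lemma A.1(b) and induction on $\tau$, the simulated and real runs coincide. The last probe then does not hit $u_T$, so the output satisfies (6). Averaging over the keys, every algorithm for an accuracy $\epsilon<\epsilon_n$ needs more than $(B^n-1)/(3n+5)$ queries on some instance.

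**The exponent.** Take the largest $n$ with $\epsilon_n>\epsilon$. If $\beta\ge1$, then $wK<1$ and $n\sim\log(1/\epsilon)/\log(1/(wK))$. The lower bound is $\epsilon^{-E+o(1)}$, where

$$E=\frac{\log B}{\log(1/(wK))}\ge\frac{\beta\log K}{(\beta-1)\log K+\log(3/\theta)}.$$

As $k_0\to\infty$, the right side tends to $\beta/(\beta-1)$ if $\beta>1$, and to infinity if $\beta=1$.

If $\beta<1$, choose $k_0$ so that $wK\ge\theta K^{1-\beta}/3\ge1$. Then $n=\Theta(\epsilon^{-1/4})$, which gives the third claim. ∎

### B.2 Proof of Theorem 2.2

**Noisy hints.** Fix a large $B$, and set $\omega=\xi$ and $\lambda_l=w^{n-l}$. Let $g^0$ be $g$ with all hints set to zero. Then

$$g=g^0+w\sum_uO_uf_u\,\langle\mu_u,\Phi(\xi_u)\rangle,$$

where $\mu_u=w^n(\cos P_u,\sin P_u)$ and $\Phi(\xi_u)=D^{-1}(\cos\xi_u,\sin\xi_u)$.

Put $m=D$. For each node $u$ and each pattern $\pi\in\{\pm1\}^m$, draw a vector $Y_{u,\pi}\in\{\pm1\}^{2D}$ with mean $\mu_u$. All entries are independent given the keys. Let $g^\pi$ be $g$ with each $\mu_u$ replaced by $Y_{u,\pi}$. The functions $O_uf_u$ have disjoint supports, so the proof of Lemma A.2(a) gives absolute bounds on the partial derivatives of $g^\pi$.

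**The instance.** Let $\psi_0$ be smooth, with values in $[0,1]$, equal to $0$ below $\frac14$ and to $1$ above $\frac12$. Take $s_\omega=t=\mathrm{id}$, $\rho=\varphi^{\otimes m}$, $\ell_{in}=\|v\|^2/2$ and

$$\ell_{out}(\omega,x)=\sum_\pi g^\pi(\omega)\prod_{i=1}^m\psi_0(\pi_ix_i).$$

The summands have disjoint supports in $x$. So (A)–(C) hold with absolute constants, and a model query reveals at most one function $g^\pi$ near one point. Also, $\mathcal F=2^{-m}\sum_\pi g^\pi$.

Set $Q=\lfloor w^{-2n}/(2D)\rfloor$. We take $D$ odd and of order $n$, with $D/n$ sufficiently large in terms of $B$, and we take $n$ large.

By Hoeffding's inequality, all entries of $2^{-m}\sum_\pi Y_{u,\pi}-\mu_u$ have modulus at most $2^{-D/4}$, except with probability $4DT\exp(-2^{D/2}/2)\le\frac16$. Outside this exceptional event, each first partial derivative of $\mathcal F-g$ is $O(2^{-D/4})$. By Lemma A.2(b), whenever $\omega$ does not hit $u_T$,

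$$\|\nabla\mathcal F(\omega)\|\ge\epsilon_n:=w^{n+1}/(4D).$$

**One node per round.** Consider an algorithm that makes at most $QT$ queries, counting its output as the last one. Divide them into rounds of $Q$ queries. Simulate the run by answering round $\tau$ with the $\tau$-truncation.

Condition on the seed and on the keys and signs of $u_1,\dots,u_{\tau-1}$. The queries of round $\tau$ then depend only on at most $Q$ vectors $Y_{u_\tau,\pi}$, none of which was used in an earlier round. Listed in order of first use, these vectors are independent and identically distributed given the keys. The likelihood ratio of $Q$ such vectors against uniform signs has second moment at most $(1+w^{2n})^{2DQ}\le e$.

Under uniform signs, a given query of this round is independent of the key of $u_i$ for each $i\ge\tau$. By Lemma A.2(c) and Cauchy–Schwarz, under the actual signs it hits $u_i$ with probability at most $3e^{-c_0D/2}$. The union bound over all queries and nodes is $3QT^2e^{-c_0D/2}\le\frac16$.

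If there is no such hit, Lemma A.1(b) shows that the real and simulated runs coincide. Hence, with probability at least $\frac23$, the output has gradient norm at least $\epsilon_n$. Taking the largest $n$ with $\epsilon_n>\epsilon$ gives

$$QT=\epsilon^{-2-\log B/\log((B+1)/\theta)+o(1)}.$$

The ratio of logarithms tends to $1$ as $B\to\infty$. ∎

## C Convergence Analysis

### C.1 The inner problem along an orbit

We use the following case of the theorem of Demko, Moss and Smith (1984). If a symmetric tridiagonal operator $H$ on $\ell_2(\mathbb Z)$ has spectrum in $[2,2\kappa]$, then $|(H^{-1})_{ij}|\le C_\kappa\,q^{|i-j|}$.

Give each site $i\in\mathbb Z$ its own parameters $(\omega_i,x_i,\zeta_i)$. The *switches* $\zeta_i$ lie in $[0,1]$, and only finitely many are nonzero. Let $v\in\ell_2(\mathbb Z)$ minimize

$$\mathcal E(v)=\sum_i\Big[\zeta_i\,\ell_{in}(\omega_i,x_i,v_i,v_{i+1})+\frac{1-\zeta_i}2(v_i^2+v_{i+1}^2)\Big].$$

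The minimizer vanishes outside a finite window and depends smoothly on the parameters. By (A), the Hessian $H$ of $\mathcal E$ is tridiagonal with spectrum in $[2,2\kappa]$. So is its average $\bar H$ over the segment from $0$ to $v$. Since $v=-\bar H^{-1}\nabla\mathcal E(0)$,

$$|v_j|\le C\sum_iq^{|i-j|}\,\|\partial_v\ell_{in}(\omega_i,x_i,0)\|\le C.\tag{7}$$

**Lemma C.1 (Decay of mixed derivatives).** *Fix $\bar q\in(q,1)$. Let $\partial_I$ be a mixed partial derivative of fixed order, taken in parameters located at a multiset $I$ of sites. Then $|\partial_Iv_j|\le C\bar q^{\,\mathrm{diam}(I\cup\{j\})}$.*

*Proof.* We use induction on the order, starting from (7). Applying $\partial_I$ to $\nabla\mathcal E(v)=0$ gives $H\partial_Iv=-f$, where each $f_k$ is a sum of boundedly many products. Each product contains one bounded derivative of summand $k-1$ or $k$ of $\mathcal E$. Its other factors are lower-order derivatives $\partial_Jv_{k'}$ with $|k'-k|\le1$.

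The multisets $J$, together with some sites in $\{k-1,k\}$, partition $I$. The diameter is subadditive on sets that share a point, so $|f_k|\le C\bar q^{\,\mathrm{diam}(I\cup\{k\})}$. Consequently,

$$|\partial_Iv_j|\le C\sum_kq^{|j-k|}\,\bar q^{\,\mathrm{diam}(I\cup\{k\})}\le C\bar q^{\,\mathrm{diam}(I\cup\{j\})}\sum_k(q/\bar q)^{|j-k|}.\qquad∎$$

Let $h_{k_1k_2}(\omega,x)$ be the value $v_0$ when $\omega_i=\omega$, $x_i=s_\omega^ix$, and $\zeta_i=\mathbf 1\{-k_1\le i\le k_2\}$. Turning on switch $i$ changes $v_j$ by at most $C\bar q^{|i-j|}$. So $h_{k_1k_2}$ converges uniformly to some $h$ as $k_1,k_2\to\infty$. Shifting the indices shows that $v_j\to h(s_\omega^jx)$. The optimality condition at site $0$ becomes

$$\partial_{v_1}\ell_{in}\big(\omega,x,h(x),h(s_\omega x)\big)+\partial_{v_2}\ell_{in}\big(\omega,s_\omega^{-1}x,h(s_\omega^{-1}x),h(x)\big)=0.$$

By (7), (A) and volume preservation, $h\in L_2$. By volume preservation again, the left side is $\partial_hL_{in}(\omega,h)(x)$. Hence $h=h^\star_\omega$.

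### C.2 Proof of Proposition 3.1

Since $q=\Lambda^{-\beta/2}$, we can fix $\bar q$ with $q<\bar q<\Lambda^{-b/2}$.

**Mixed differences.** For $\mathbf k\in\mathbb Z_{\ge0}^4$, write $|\mathbf k|=\sum_ik_i$ and consider

$$\ell_{out}\big(\omega,x,h_{k_1k_2}(\omega,x),h_{k_3k_4}(\omega,tx)\big).$$

Let $\Delta_{\mathbf k}(\omega,x)$ be the result of taking a backward difference in each index $k_i\ge1$.

Regard the parameters at the sites of both orbits as independent variables. Then $\Delta_{\mathbf k}$ is the integral, over a unit cube, of a mixed derivative in the corresponding end switches. By the chain rule and Lemma C.1, $\Delta_{\mathbf k}$ and its partial derivatives of fixed order in these variables are bounded by $C\bar q^{|\mathbf k|}$. Indeed, if both end switches of the first orbit act on the same factor $v_0$, the diameter in the lemma is at least $k_1+k_2$. If they act on different factors, the diameters are at least $k_1$ and $k_2$. The second orbit is treated in the same way.

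The sum over $\mathbf k$ converges absolutely and telescopes. Thus $\mathcal F=\sum_k\mathcal F_k$, where

$$\mathcal F_k(\omega)=\sum_{|\mathbf k|=k}\int\Delta_{\mathbf k}(\omega,x)\rho(x)\,dx.$$

**Holding the middle fixed.** The sites used by $\Delta_{\mathbf k}$ form four arms, two leaving $x$ and two leaving $tx$. Let $k'\ge k''$ be the two largest arm lengths. Let $z$ be the point of the longest arm at distance $\lfloor(k'-k'')/2\rfloor$ from its base. Every site is reached from $z$ by at most $(|\mathbf k|+1)/2$ applications of $s_\omega^{\pm1}$ and at most one application of $t^{\pm1}$.

Let $N_p(j)$ be the supremum of the norm of the $p$-th derivative in $(\omega,z)$ of a composition of $j$ maps $s_\omega^{\pm1}$. The chain rule gives $N_1(j+1)\le\Lambda N_1(j)+C$. By induction on $p\ge2$, it also gives $N_p(j+1)\le\Lambda N_p(j)+C\Lambda^{pj}$. Hence $N_p(j)\le C\Lambda^{pj}$. One application of $t^{\pm1}$ changes only the constant.

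Write $x=X(\omega,z)$. This change of variables preserves volume, so

$$\int\Delta_{\mathbf k}\,\rho\,dx=\int J_{\mathbf k}(\omega,z)\,dz,\qquad J_{\mathbf k}=\Delta_{\mathbf k}(\omega,X)\,\rho(X).$$

There are $|\mathbf k|+2$ sites, and the preceding bounds give

$$\|\partial_\omega^pJ_{\mathbf k}(\omega,z)\|\le C(1+|\mathbf k|)^p\,\bar q^{|\mathbf k|}\Lambda^{p|\mathbf k|/2}\sum_{j\le p}\|\nabla^j\rho(X(\omega,z))\|.\tag{8}$$

By (C) and Cauchy–Schwarz, the integral of (8) over $z$ is bounded uniformly in $\omega$, for every $p$. The fundamental theorem of calculus along segments and Fubini's theorem then justify differentiation under the integral to every order.

**The estimator.** Draw $x\sim\rho$. Query the orbits of $x$ and $tx$ for $k$ steps in both directions, which takes $O(k+1)$ queries. With $z_{\mathbf k}$ the point chosen above, these queries determine

$$\widehat D=\frac1{\rho(x)}\sum_{|\mathbf k|=k}\partial_\omega^pJ_{\mathbf k}(\omega,z_{\mathbf k}).$$

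Each map $x\mapsto z_{\mathbf k}$ preserves volume, and all derivatives of $\rho$ vanish almost everywhere on $\{\rho=0\}$. So $\widehat D$ is unbiased. By (8) and (C), its root mean square is at most $C(1+k)^{p+3}\bar q^k\Lambda^{pk/2}\le C\delta_k^{\,b-p}$. ∎

### C.3 Proof of Theorem 3.2

Fix a non-integer $b\in(1,\beta)$ and let $p=\lfloor b\rfloor$. By (1), $|\mathcal F|\le C$ and $\mathcal F$ is $p$ times continuously differentiable. For $\|\omega-\omega'\|\le\alpha\le1$,

$$\|\nabla^p\mathcal F(\omega)-\nabla^p\mathcal F(\omega')\|\le C\sum_k\min\{\delta_k^{\,b-p},\alpha\delta_k^{\,b-p-1}\}\le C\alpha^{b-p}.\tag{9}$$

**Exact queries.** Given (9), the rate is that of Cartis et al. (2019), and we include a short argument. Let $\Pi$ be the Taylor polynomial of degree $p$ at the current point. For a suitable $\alpha=(\epsilon/C)^{1/(b-1)}$, we have $\|\nabla\Pi-\nabla\mathcal F\|\le\epsilon/4$ on the ball of radius $\alpha$.

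If this ball contains a point with $\|\nabla\Pi\|\le\epsilon/2$, return it. Otherwise follow the field $-\nabla\Pi/\|\nabla\Pi\|$ for time $\alpha$. The path stays in the ball and decreases $\mathcal F$ by at least $\alpha\epsilon/4$. The method therefore stops after $C\epsilon^{-b/(b-1)}$ queries. Now take $b$ close to $\beta$.

**Error of the gradient estimate.** Let $b<\min\{\beta,3/2\}$ and run Algorithm 1. At a refresh, the mean square error of $\hat g_k$ is at most $C\delta_k^{2b-2}/n_k\le C\alpha\delta_k^{2b-3}$. Each later update adds a conditionally centered error with second moment at most $C\alpha^2\delta_k^{2b-4}$. There are at most $\delta_k/\alpha$ such updates before the next refresh. At every iteration, therefore,

$$\big(\mathbb E\|\hat g_k-\nabla\mathcal F_k(\omega_j)\|^2\big)^{1/2}\le C\alpha^{b-1}(\alpha/\delta_k)^{3/2-b}.$$

Since $b<3/2$, these bounds sum to $C\alpha^{b-1}$ over the scales $\delta_k\ge\alpha$. By (1), the omitted scales also contribute at most $C\alpha^{b-1}$. Thus $\mathbb E\|\hat g-\nabla\mathcal F(\omega_j)\|\le C\alpha^{b-1}$.

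**Descent.** By (9) with $p=1$, a normalized step satisfies

$$\mathcal F(\omega_{j+1})\le\mathcal F(\omega_j)-\alpha\|\nabla\mathcal F(\omega_j)\|+2\alpha\|\hat g-\nabla\mathcal F(\omega_j)\|+C\alpha^b.$$

Summing over $j$, the expected gradient norm at the output is at most $C/(\alpha N)+C\alpha^{b-1}\le C\alpha^{b-1}$. Choose $\alpha$ to make this at most $\epsilon/3$. Markov's inequality gives success probability at least $\frac23$.

**Cost.** Since $n_k\le N$, each scale uses at most $3N$ estimates. The total is $O(N\log^2(2/\alpha))$ model queries, with $N\le C\epsilon^{-b/(b-1)}$. As $b$ increases to $\min\{\beta,3/2\}$, the exponent $b/(b-1)$ decreases to $\max\{3,\beta/(\beta-1)\}$. ∎
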